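# DOMINATING AND ADMISSIBLE NONLINEAR ESTIMATORS USING WEIGHTED SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the problem of lowering the mean-squared error (MSE) of a given estimator of a deterministic vector $x$. For linear estimators, Eldar showed that a single saddle-point problem decides admissibility and returns an admissible, strictly dominating replacement. Here we remove the linearity restriction. This requires dividing the MSE difference by a weight $\omega(x)$, and in the linear Gaussian model we find exactly which weights can be used. On an arbitrary parameter set, the necessary and sufficient condition is $\log\omega(x)\le -r^2/2+2r\sqrt{\log(1+r)}+O(1+r)$, where $r$ is the Fisher norm of $x$. A second exact condition covers estimators whose MSE stays below a given level. It shows, for example, that in dimension $m\ge5$ every inadmissible minimax estimator is beaten by an admissible one with a margin proportional to $(1+|x|)^{-(2m-4)}$, and that this exponent is optimal. Suitable weights also exist in general models with a positive continuous likelihood.

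## 1. INTRODUCTION

Many signal processing tasks come down to recovering a fixed vector $x$, known to lie in a set $\mathcal U\subseteq\mathbb R^m$, from measurements

$$y=\mathbf Hx+w. \tag{1}$$

The matrix $\mathbf H$ has full column rank, and the noise $w$ has mean zero and covariance $\mathbf C_w\succ0$. An estimator $\delta$ is judged by its MSE $\epsilon(\delta,x)=E_x|\delta(y)-x|^2$. It *dominates* $\delta_0$ if $\epsilon(\delta,\cdot)\le\epsilon(\delta_0,\cdot)$ on $\mathcal U$ with strict inequality somewhere, and *strictly dominates* $\delta_0$ if the inequality is strict everywhere. An estimator that cannot be dominated is *admissible*.

Eldar [1, Theorem 1], [2] studied these notions within the class of linear estimators by means of the convex problem

$$\min_\delta\ \sup_{x\in\mathcal U}\ \{\epsilon(\delta,x)-\epsilon(\delta_0,x)\}. \tag{2}$$

For every $\mathcal U$ the solution is unique. It equals $\delta_0$ exactly when $\delta_0$ is admissible among linear estimators, and otherwise it is admissible in that class and strictly dominates $\delta_0$. The method extends to MSE bounds with linear bias [1] and with affine bias [3], which are again finite-dimensional families. The blind minimax estimators of [4] are nonlinear, but they are designed to dominate least squares (LS) and carry no guarantee of admissibility.

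Admissibility among all estimators has a long history in statistics. Stein [5] characterized it through limits of Bayes procedures. For Gaussian noise, Brown [6] related it to the recurrence of a diffusion, and his tests were recently refined in [7]. Kempthorne [8] used compromises between Bayes and minimax criteria to select dominating procedures. To our knowledge, these results do not determine how large an improvement can be guaranteed as $|x|\to\infty$.

This question governs the behavior of (2) over nonlinear estimators. Suppose that $y\sim N(x,\mathbf I)$, $\mathcal U=\mathbb R^m$, $m\ge3$ and $\delta_0=y$. Since $y$ is minimax, both $y$ and the James–Stein estimator solve (2), and neither is admissible [9]. Thus the conclusions of [1] fail.

In Section 2 we restore all of them, for all measurable estimators and every $\mathcal U$, by introducing a weight into (2). We give a necessary and sufficient condition on the weight, and show that the solution is a limit of finite-dimensional convex programs. In Section 3 we obtain the exact condition when the MSE of $\delta_0$ is bounded by a given level. The guaranteed margin then decays only exponentially, and only polynomially for minimax estimators. Non-Gaussian and nonlinear models are treated in Section 4.

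Throughout, $|\cdot|$ is the Euclidean norm and $\langle z\rangle=1+|z|$. Positive constants $c,C$ may change from line to line, and may depend on the model, the weight and the estimator under discussion. We write $f\asymp g$ if $cg\le f\le Cg$. Estimators that agree almost everywhere are identified. Complex models are covered by separating real and imaginary parts.

## 2. ADMISSIBLE AND DOMINATING NONLINEAR ESTIMATORS

Until Section 4 the noise in (1) is Gaussian. Let $\mathbf Q=\mathbf H^T\mathbf C_w^{-1}\mathbf H$ and $\|x\|_Q^2=x^T\mathbf Qx$. The statistic $s=\mathbf H^T\mathbf C_w^{-1}y$ is sufficient and has density $\phi(s-\mathbf Qx)$, where $\phi$ is the $N(0,\mathbf Q)$ density. The likelihood ratio is $dP_x/dP_0=\exp(x\cdot s-\|x\|_Q^2/2)$.

Let $\delta_0$ have finite MSE on a nonempty set $\mathcal U$. Given any function $\omega:\mathcal U\to(0,\infty)$, consider the convex problem

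$$-\gamma=\inf_\delta\ \sup_{x\in\mathcal U}\ \frac{\epsilon(\delta,x)-\epsilon(\delta_0,x)}{\omega(x)}. \tag{3}$$

From now on, both the infimum and admissibility refer to *all* measurable estimators. We call $\omega$ *decisive* for a class of estimators if, for each $\delta_0$ in the class:

1. Problem (3) has a unique solution $\hat\delta$;
2. $\delta_0$ is admissible on $\mathcal U$ if and only if $\hat\delta=\delta_0$;
3. If $\hat\delta\ne\delta_0$, then $\hat\delta$ is admissible and strictly dominates $\delta_0$ on $\mathcal U$.

These are the three conclusions of [1, Theorem 1]. For an inadmissible $\delta_0$, uniqueness forces $\gamma>0$, so that we also obtain the margin

$$\epsilon(\hat\delta,x)\le\epsilon(\delta_0,x)-\gamma\,\omega(x),\qquad x\in\mathcal U. \tag{4}$$

A larger weight therefore gives a stronger guarantee. The following theorem determines how large it can be.

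**Theorem 1.** *Let $\mathcal U\subseteq\mathbb R^m$ be arbitrary, and define*

$$\omega_K(x)=\exp\Big(-\tfrac12r^2+2r\sqrt{\log(1+r)}+Kr\Big),\qquad r=\|x\|_Q.$$

*A weight $\omega$ is decisive for the class of all estimators with finite MSE on $\mathcal U$ if and only if, for some $C>0$ and $K\ge0$,*

$$\omega(x)\le C\,\omega_K(x),\qquad x\in\mathcal U. \tag{5}$$

No regularity of $\mathcal U$, $\omega$ or $\delta_0$ is assumed. The single weight $\exp(-\|x\|_Q^2/2)$ works for every $\mathcal U$ and every $\delta_0$, while the unweighted problem (2) is decisive exactly when $\mathcal U$ is bounded.

### 2.1. Reduction to Large Parameter Values

We will use the identity

$$\epsilon\Big(\frac{\delta_1+\delta_2}2,x\Big)+E_x\Big|\frac{\delta_1-\delta_2}2\Big|^2=\frac{\epsilon(\delta_1,x)+\epsilon(\delta_2,x)}2. \tag{6}$$

We also use Brown's complete class theorem [6, Theorem 3.1.1]. After reduction by sufficiency and a linear change of coordinates, it states that an estimator with finite MSE that is admissible on $\mathbb R^m$ has the form

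$$\delta=\mathbf Q^{-1}s+\nabla\log f(s),\qquad f(s)=\int\phi(s-\mathbf Qx)\,\pi(dx), \tag{7}$$

where $\pi$ is a nonzero measure for which $f$ is finite everywhere. This is the posterior mean under $\pi$. It is real analytic and is the gradient of a convex function.

The first lemma holds in any model whose distributions are mutually absolutely continuous. Part (a) is classical, and part (b) isolates the role of strict convexity in the linear theorem.

**Lemma 1.** *Let $\delta_0$ have finite MSE on $\mathcal U$.*

*(a) Problem (3) has a solution, and some admissible estimator has MSE nowhere larger than that of $\delta_0$.*

*(b) Suppose that for each $\delta$ with $\epsilon(\delta,\cdot)\le\epsilon(\delta_0,\cdot)$, and each measurable $g\ne0$, there are $\delta'$ and $c>0$ such that*

$$\epsilon(\delta',x)\le\epsilon(\delta,x)+E_x|g|^2-c\,\omega(x),\qquad x\in\mathcal U. \tag{8}$$

*Then conclusions 1–3 hold.*

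*Proof.* Let $\mathcal C_t=\{\delta:\epsilon(\delta,\cdot)\le\epsilon(\delta_0,\cdot)-t\omega\text{ on }\mathcal U\}$. Then $\gamma=\sup\{t:\mathcal C_t\neq\emptyset\}$, and

$$0\le\gamma\le\inf_{x\in\mathcal U}\epsilon(\delta_0,x)/\omega(x). \tag{9}$$

Fix $x_*\in\mathcal U$. The sets $\mathcal C_t$ are nested, convex and bounded in $L^2(P_{x_*})$. They are closed, by Fatou's lemma along an almost everywhere convergent subsequence, and hence weakly compact. It follows that the solution set $\mathcal C_\gamma=\bigcap_{t<\gamma}\mathcal C_t$ is nonempty. Also, $\epsilon(\cdot,x_*)$ has a unique minimizer on $\mathcal C_0$. This minimizer is admissible, since an estimator dominating it would be a second one.

For (b), suppose that $\delta_1\ne\delta_2$ lie in $\mathcal C_\gamma$. Apply (8) to their average, with $g=(\delta_1-\delta_2)/2$. By (6) we get $\delta'\in\mathcal C_{\gamma+c}$, which is impossible. Thus $\mathcal C_\gamma=\{\hat\delta\}$, and $\hat\delta$ is admissible because an estimator dominating it would lie in $\mathcal C_\gamma$. If $\gamma=0$, then $\hat\delta=\delta_0$. If $\gamma>0$, then $\hat\delta$ strictly dominates $\delta_0$. □

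For linear $g=\mathbf Gy\neq0$ we have $E_x|g|^2\ge\mathrm{Tr}(\mathbf G\mathbf C_w\mathbf G^T)>0$, which explains why no weight is needed in [1]. For nonlinear $g$ this saving may decay rapidly, and part of it must be transferred to large values of $x$. We call $\delta$ *improvable at infinity* if there are $\delta'$ and $c,C,R>0$ with

$$\epsilon(\delta',x)\le\epsilon(\delta,x)-c\,\omega(x)+C\,1_{\{|x|\le R\}},\qquad x\in\mathcal U. \tag{10}$$

**Lemma 2.** *Let $\delta$ be improvable at infinity, and let $\sigma$ be positive and continuous on $\mathbb R^m$. Then for some $c'>0$ there is an estimator with MSE at most $\epsilon(\delta,\cdot)+\sigma-c'\omega$ on $\mathcal U$. In particular, (8) can be satisfied for every $g\ne0$.*

*Proof.* Take $(1-t)\delta+t\delta'$, with $0<t<1$ and $tC\le\min_{|x|\le R}\sigma(x)$, and use convexity. For (8), choose $\sigma(x)=E_x\min(1,|g|^2)$. □

### 2.2. Proof of Theorem 1

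Let $\zeta=\mathbf Q^{-1/2}s\sim N(\mathbf Q^{1/2}x,\mathbf I)$. For a sequence $x_j$ we write $\mathbf Q^{1/2}x_j=r_je_j$, where $r_j=\|x_j\|_Q$ and $|e_j|=1$, and we put $l_j=\sqrt{\log(1+r_j)}$.

*Sufficiency.* By Lemmas 1 and 2, it is enough to prove (10) with $\omega=\omega_K$ for every $\delta$ with finite MSE on $\mathcal U$. By the Rao–Blackwell theorem we may assume that $\delta$ is a function of $s$. Define

$$\eta=e^{-|s||\delta|-|s|^2},\qquad\delta'=\delta+\eta s,\qquad Z_x=x\cdot s-|s||\delta|-|s|^2.$$

Since $\eta\le1$, we have $|\delta-x|^2-|\delta'-x|^2\ge2\eta Z_x$. Using $\eta e^{x\cdot s}=e^{Z_x}$ and $ze^z\ge e^z-1$,

$$\epsilon(\delta,x)-\epsilon(\delta',x)\ge2e^{-r^2/2}E_0\{Z_xe^{Z_x}\}\ge2e^{-r^2/2}\big(E_0e^{Z_x}-1\big).$$

The right-hand side is never below $-2$. Therefore (10) follows if

$$\log E_0e^{Z_x}\ge2r\sqrt{\log(1+r)}+Kr \tag{11}$$

for all $x\in\mathcal U$ with $r$ sufficiently large.

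Suppose that (11) fails along $x_j\in\mathcal U$ with $r_j\to\infty$. We may assume that $e_j\to e$. Let $t_j=2l_j+K+1$, and let $B_j$ be the unit ball centered at $t_je_j$. Fix $i$ with $r_ie_i\cdot e>K+3$. Since

$$|t_je_j-r_ie_i|=t_j-r_ie_i\cdot e+o(1),$$

we have $|\zeta-r_ie_i|\le2l_j-1$ on $B_j$ for large $j$. Finiteness of the MSE at $x_i$ now gives

$$\int_{B_j}|\delta|^2d\zeta\le Ce^{(2l_j-1)^2/2}\le Cr_j^2e^{-2l_j}.$$

Hence the average of $|s||\delta|$ over $B_j$ is at most $Ct_jr_je^{-l_j}=o(r_j)$. The average of $x_j\cdot s=r_je_j\cdot\zeta$ is $r_jt_j$, and $|s|^2+|\zeta|^2=o(r_j)$ on $B_j$. Restricting the expectation to $B_j$ and applying Jensen's inequality yields $\log E_0e^{Z_{x_j}}\ge r_jt_j-o(r_j)$. Thus (11) holds for large $j$, a contradiction.

*Necessity.* Suppose that (5) fails. We construct a nonconstant $\delta_0$ that takes countably many values, has finite MSE on $\mathbb R^m$, and satisfies $\inf_{\mathcal U}\epsilon(\delta_0,\cdot)/\omega=0$. Such an estimator is not analytic, so by (7) it is dominated on $\mathbb R^m$. By (6) it is then strictly dominated, and hence inadmissible on $\mathcal U$. On the other hand, (9) gives $\gamma=0$, so $\omega$ is not decisive.

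If $\omega$ is unbounded on a bounded set, any nonconstant two-valued estimator will do. Otherwise, for each $K$ we have $\omega>\omega_K$ at points of arbitrarily large norm. Starting from $r_0=1$, set $k_j=3r_{j-1}$ and choose $x_j\in\mathcal U$ with

$$r_j\ge r_{j-1}+1,\qquad\omega(x_j)>\omega_{k_j+1}(x_j)=e^{r_j}\omega_{k_j}(x_j).$$

Every $\zeta$ belongs to only finitely many of the half-spaces $A_j=\{e_j\cdot\zeta>2l_j+k_j\}$. Let $\delta_0=x_j$ for the largest such $j$, and let $\delta_0=0$ if there is none. This estimator is nonconstant, since $\|\delta_0\|_Q\ge r_j$ on $A_j$.

If $\|x\|_Q\le r_{i-1}$, the Gaussian tail bound gives

$$P_x(A_i)\le e^{-(2l_i+2r_{i-1})^2/2}\le r_i^{-2}e^{-2r_{i-1}^2}.$$

In particular, the MSE of $\delta_0$ is finite everywhere. Outside $A_j$, the likelihood ratio $dP_{x_j}/dP_0$ is at most $\omega_{k_j}(x_j)$. Therefore

$$\begin{aligned}\epsilon(\delta_0,x_j)&\le Cr_j^2P_{x_j}(A_j^c)+C\sum_{i>j}r_i^2P_{x_j}(A_i)\\&\le Cr_j^2\,\omega_{k_j}(x_j)+Ce^{-2r_j^2}=o(\omega(x_j)).\end{aligned}$$

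This completes the proof. □

### 2.3. Computing the Solution

Although (3) is infinite-dimensional, it can be approached through finite programs. Let $x_1,x_2,\ldots$ be dense in $\mathcal U$, and let $\delta_\pi$ be the estimator (7) for masses $\pi_1,\ldots,\pi_N$ at $x_1,\ldots,x_N$. Consider

$$-\gamma_N=\max\Big\{\sum_{i=1}^N\pi_i\big(\epsilon(\delta_\pi,x_i)-\epsilon(\delta_0,x_i)\big):\ \pi_i\ge0,\ \sum_{i=1}^N\pi_i\,\omega(x_i)=1\Big\}. \tag{12}$$

The objective is a minimum of linear functions of $\pi$, and is therefore concave. Let $\delta_N=\delta_\pi$ for a maximizing $\pi$.

**Proposition 1.** *Suppose that $\omega$ and $\epsilon(\delta_0,\cdot)$ are continuous on $\mathcal U$. Suppose also that every $\delta$ with $\epsilon(\delta,\cdot)\le\epsilon(\delta_0,\cdot)$ is improvable at infinity, as is the case under (5). Then $\gamma_N\downarrow\gamma$, and $\int_B|\delta_N-\hat\delta|^2ds\to0$ for every ball $B$.*

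*Proof.* Problem (12) is the Lagrange dual of (3) on $\{x_1,\ldots,x_N\}$. In epigraph form, the latter satisfies Slater's condition, and it has a solution by Lemma 1. This solution minimizes the Lagrangian, so it equals $\delta_N$. Hence $\gamma_N\downarrow\gamma'\ge\gamma$, and $\epsilon(\delta_N,x_i)\le\epsilon(\delta_0,x_i)-\gamma_N\omega(x_i)$ for $i\le N$.

Thus $\delta_N$ is bounded in each $L^2(P_{x_i})$. Any subsequence has a further one that converges weakly in all these spaces. The limits are a single function $\delta$, because the densities are comparable on balls. We may also assume that $\int_B|\delta_N-\delta|^2ds\to d$. Expanding the square around $\delta$ gives

$$\epsilon(\delta,x)+d\min_{s\in\bar B}\phi(s-\mathbf Qx)\le\epsilon(\delta_0,x)-\gamma'\omega(x)$$

at every $x_i$, and by Fatou's lemma on all of $\mathcal U$. Consequently $\gamma'=\gamma$ and $\delta=\hat\delta$. If $d>0$, Lemma 2 contradicts the optimality of $\gamma$. □

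## 3. DOMINATION AND ADMISSIBILITY WITH BOUNDED MSE

Theorem 1 must accommodate very irregular estimators. We now show that much larger margins are available when the MSE is bounded. Let $\mathcal U=\mathbb R^m$. The LS estimator $\mathbf Q^{-1}s$ is minimax, with constant MSE $\tau=\mathrm{Tr}(\mathbf Q^{-1})$. For $\kappa\ge0$ define

$$\mathcal D_\kappa=\{\delta:\ \epsilon(\delta,x)\le\tau+\kappa^2\text{ for all }x\}.$$

Thus $\mathcal D_0$ is the class of minimax estimators. When $\kappa=0$ we assume that $m\ge3$, since otherwise LS is its only member. Let

$$(\alpha,\beta)=\begin{cases}(2m-4,\ m),&\kappa=0;\\ \big(m-1,\ (m+1)/2\big),&\kappa>0,\end{cases}$$

and put

$$\Gamma(z)=\langle z\rangle^{-\alpha}e^{-\kappa|z|},\qquad M(z,\xi)=\frac{\Gamma(z-\xi)}{\Gamma(\xi)}.$$

**Theorem 2.** *Let $\omega(x)=W(\mathbf Qx)$, where $\log W$ is Lipschitz on $\mathbb R^m$. Then $\omega$ is decisive for $\mathcal D_\kappa$ if and only if*

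$$\sup_{\xi\in\mathbb R^m}\int W(z)M(z,\xi)\,dz<\infty. \tag{13}$$

*If (13) fails, then for some inadmissible $\delta_0\in\mathcal D_\kappa$ no estimator satisfies (4) with $\gamma>0$.*

Restricting the integral to $|z-\xi|\le1$ shows that (13) implies $W\le C\Gamma$. Before proving the theorem, we evaluate its condition on the critical scale.

**Proposition 2.** *The function $W(z)=\langle z\rangle^{-a}e^{-\kappa|z|}$ satisfies (13) if and only if $a\ge\alpha$ and $a>\beta$.*

*Proof.* For a unit vector $e$, let $J=\int W(z)e^{\kappa e\cdot z}dz$. The integral of $e^{-\kappa(|z|-e\cdot z)}$ over the sphere $|z|=t\ge1$ is $\asymp t^{\beta-1}$. Hence $J<\infty$ exactly when $a>\beta$. Since $M(z,te)\to e^{\kappa e\cdot z}$ as $t\to\infty$, (13) implies $J<\infty$ by Fatou's lemma. It also implies $W\le C\Gamma$, that is, $a\ge\alpha$.

Conversely, write $\xi=|\xi|e$ and $z'=\xi-z$. If $|z'|\ge|\xi|/2$, then $M(z,\xi)\le2^\alpha e^{\kappa e\cdot z}$. Otherwise $|z'|<|\xi|/2<|z|$, and $a\ge\alpha$ gives $W(z)M(z,\xi)\le2^\alpha W(z')e^{\kappa e\cdot z'}$. The integral in (13) is therefore at most $2^{\alpha+1}J$. □

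### 3.1. A Harnack Inequality for Admissible Estimators

Let $L=\kappa^2/4-\Delta$ and $T=1+\lambda_{\max}(\mathbf Q)$, and define

$$K_t(z)=(4\pi t)^{-m/2}e^{-\kappa^2t/4-|z|^2/(4t)},\qquad G=\int_T^\infty K_t\,dt.$$

Then $K_t*K_{t'}=K_{t+t'}$ and $\partial_tK_t=-LK_t$. We have

$$LG=K_T,\qquad G^2\asymp\Gamma,\qquad|\nabla G|+|\nabla^2G|\le CG. \tag{14}$$

Indeed, $\int_0^\infty K_t\,dt$ is the Newton kernel $c|z|^{2-m}$ when $\kappa=0$. When $\kappa>0$ it is the Bessel kernel, which is asymptotic to $c|z|^{(1-m)/2}e^{-\kappa|z|/2}$. The part with $t<T$ has Gaussian decay, and $G$ is positive and continuous, so $G^2\asymp\Gamma$. The derivative bounds follow from $G=K_T*\int_0^\infty K_t\,dt$ and $|\nabla K_T|+|\nabla^2K_T|\le CK_{2T}$.

The next lemma transfers inequalities for $\Gamma$ to the function $f$ of (7).

**Lemma 3.** *Let $\delta\in\mathcal D_\kappa$ have the form (7). Then $\log f$ is Lipschitz. Moreover, if a measure $\nu$, a point $s$ and a number $A$ satisfy*

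$$\int\Gamma(z-\xi)\,\nu(dz)\le A\,\Gamma(s-\xi)\quad\text{for all }\xi,$$

*then $\int f\,d\nu\le CAf(s)$, with $C$ independent of $\nu$, $s$ and $A$.*

*Proof.* Let $g=\nabla\log f$. Its boundedness goes back to [6], and we include the short argument. Since $E_x|g|^2\le4\tau+2\kappa^2$ for all $x$, the averages of $|g|$ over balls of radius $1/2$ are uniformly bounded. Since $\delta$ is the gradient of a convex function,

$$g(s)\cdot(s'-s)\le g(s')\cdot(s'-s)+C|s'-s|^2.$$

When $g(s)\neq0$, averaging over $s'$ in the ball of radius $1/2$ about $s+g(s)/|g(s)|$ gives $|g(s)|\le C$.

Now let $u=\exp(\frac12\phi*\log f)$ and $b=\phi*g=2\nabla\log u$. Then $u^2\asymp f$, and $b$ and its derivatives are bounded. Differentiating the convolution gives $\operatorname{div}b(\mathbf Qx)=E_x\{(\mathbf Q^{-1}s-x)\cdot g\}$. Hence, at the point $\mathbf Qx$,

$$4\frac{\Delta u}{u}=2\operatorname{div}b+|b|^2\le2\operatorname{div}b+E_x|g|^2=\epsilon(\delta,x)-\tau\le\kappa^2.$$

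Thus $Lu\ge0$. Since $u$ and its derivatives grow at most exponentially, $\partial_t(K_t*u)=-K_t*Lu\le0$, and so $K_t*u\le u$.

We approximate $u$ from below by potentials. Let $u_j=\min(u,jG)$. Because $K_t*G\le G$ and $K_t*G\to0$ as $t\to\infty$, the same two properties hold for $u_j$. Therefore $\psi_j=u_j-K_1*u_j\ge0$, and by telescoping,

$$G*\psi_j=\int_T^{T+1}K_t*u_j\,dt\le u.$$

Minkowski's inequality, (14) and the hypothesis give

$$\|G*\psi_j\|_{L^2(\nu)}\le C\sqrt A\int G(s-\xi)\psi_j(\xi)\,d\xi\le C\sqrt A\,u(s).$$

As $j\to\infty$, $G*\psi_j$ increases to $\int_T^{T+1}K_t*u\,dt$. This limit is at least $cu$, because $\log u$ is Lipschitz. The result follows by monotone convergence. □

### 3.2. Constructing the Improvement

Stein's identity [10] states that $E_x\{(\mathbf Q^{-1}s-x)\cdot h(s)\}=E_x\operatorname{div}h(s)$ for a $C^1$ field $h$ that grows at most exponentially, together with its derivatives. It reduces the improvement of (7) to finding a field with negative divergence. We build this field by superposing flows from the origin, in the spirit of the flow criterion for transience [11].

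Let $\rho$ be a smooth probability density supported in the unit ball, and let

$$V(s)=\begin{cases}\langle s\rangle^{1-m},&\kappa=0;\\ e^{-3\kappa|s|/4},&\kappa>0.\end{cases}$$

**Lemma 4.** *Suppose that $\log W$ is Lipschitz and (13) holds. There are smooth vector fields $\Theta_z$, bounded together with their derivatives uniformly in $z$, such that $\operatorname{div}\Theta_z=\rho-\rho(\cdot-z)$ and*

$$\int|\Theta_z(s)|\,W(z)\Gamma(z-\xi)\,dz\le CV(s)\Gamma(s-\xi)\quad\text{for all }s,\xi. \tag{15}$$

*Proof.* Let $\ell$ be a path from $0$ to $z$ consisting of at most two segments. The field $\int\rho(s-\ell(t))\ell'(t)\,dt$ has the required divergence. It and its derivatives are bounded uniformly, because $\ell$ has length at most $4$ inside any unit ball.

*The case $\kappa>0$.* We use the segment $[0,z]$, so that $\Theta_z(s)=0$ unless $s$ is within distance $1$ of it. For such $s$ we claim that

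$$\frac{\Gamma(z-\xi)}{\Gamma(s-\xi)}\le CV(s)\Big(M(z,\xi)+\langle z\rangle^\alpha e^{3\kappa|z|/4}\Big). \tag{16}$$

As $\log\Gamma$ and $\log V$ are Lipschitz, we may assume that $s\in[0,z]$. Write $z=|z|e$ and $\xi-s=|\xi-s|e'$ with unit vectors $e,e'$. If $e\cdot e'\ge3/4$, then $|\xi|\ge\xi\cdot e'\ge|\xi-s|+\frac34|s|$. Hence $\Gamma(\xi)\le V(s)\Gamma(s-\xi)$, which gives the first term. Otherwise,

$$|\xi-z|\ge(\xi-z)\cdot e'\ge|\xi-s|-\tfrac34(|z|-|s|).$$

Together with $\langle s-\xi\rangle\le\langle z-\xi\rangle\langle z\rangle$, this gives the second term. Now (15) follows from (16), (13) and $W\le C\Gamma$.

*The case $\kappa=0$.* We average the fields of the two-segment paths whose corner is uniformly distributed in the ball with diameter $[0,z]$. Seen from either $0$ or $z$, the direction of the corner has a density on the sphere that is bounded independently of $z$. A unit ball at distance $d$ subtends a solid angle $O((1+d)^{1-m})$. Therefore

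$$|\Theta_z(s)|\le C\big(\langle s\rangle^{1-m}+\langle s-z\rangle^{1-m}\big),$$

and $\Theta_z(s)=0$ unless both $\langle s\rangle$ and $\langle s-z\rangle$ are at most $2\langle z\rangle$. Since $\alpha\ge m-1$, it follows that

$$|\Theta_z(s)|\Big(\frac{\langle s-z\rangle}{\langle z\rangle}\Big)^\alpha\le CV(s). \tag{17}$$

We next use a weak Ptolemy inequality, familiar from potential theory:

$$\langle z\rangle\langle s-\xi\rangle\le4\max\big\{\langle s\rangle\langle z-\xi\rangle,\ \langle\xi\rangle\langle s-z\rangle\big\}.$$

To see it, measure the quadrilateral $0,s,z,\xi$ by $\langle\cdot\rangle$. By the triangle inequality, its two diagonals are at most twice the two sides adjacent to the shortest side, respectively. Raising the inequality to the power $\alpha$ gives

$$\frac{\Gamma(z-\xi)}{\Gamma(s-\xi)}\le4^\alpha\Big(\frac{\langle s-z\rangle}{\langle z\rangle}\Big)^\alpha\big(M(z,s)+M(z,\xi)\big).$$

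Combining this with (17) and (13) proves (15). □

*Proof of sufficiency in Theorem 2.* By Lemmas 1 and 2, it is enough to show that each $\delta\in\mathcal D_\kappa$ is improvable at infinity. By Lemma 1(a) we may assume that $\delta$ is admissible, and hence of the form (7). Proposition 2 implies that $V^2$ satisfies (13). Replacing $W$ by $W+V^2$, which only strengthens (10), we may also assume that $W\ge V^2$.

Lemma 3, with $s=0$ and $\nu=W\,dz$, shows that $A_0=\int Wf<\infty$. Define

$$F(s)=\int\Theta_z(s)W(z)f(z)\,dz,\qquad h=F/f.$$

By (15) and Lemma 3, applied to $\nu=|\Theta_z(s)|W(z)\,dz$, we have $|h|\le CV$. Thus $|h|^2\le CW$. Since $\log(Wf)$ is Lipschitz,

$$\operatorname{div}F=A_0\rho-\rho*(Wf)\le A_0\rho-cWf.$$

The derivatives of $h$ grow at most exponentially, so Stein's identity gives, for $t>0$,

$$\begin{aligned}\epsilon(\delta+th,x)-\epsilon(\delta,x)&=E_x\Big\{2t\frac{\operatorname{div}F}{f}+t^2|h|^2\Big\}\\&\le-(2ct-Ct^2)E_xW(s)+CtP_x(|s|\le1).\end{aligned}$$

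Because $\log W$ is Lipschitz, $E_xW(s)\asymp\omega(x)$, and $P_x(|s|\le1)=o(\omega(x))$ as $|x|\to\infty$. A small $t$ therefore yields (10). □

This proof shows that Proposition 1 also applies under (13), for every $\delta_0\in\mathcal D_\kappa$ with continuous MSE.

### 3.3. Necessity of the Condition

We now construct an estimator that shrinks towards infinitely many distant targets. Multiple shrinkage estimators were obtained in [12], [13] by adding marginal densities; here we add their square roots. The possible improvement is then bounded by Blyth's method of comparison with Bayes estimators [9].

*Proof of necessity in Theorem 2.* Suppose that (13) fails, and let $G_\xi=G(\cdot-\xi)/G(\xi)$. By (14), $\sup_\xi\int WG_\xi^2=\infty$, and there is a constant $\Lambda$ with $G_\xi(z)\le e^{\Lambda|z|}$ for all $\xi$ and $z$. We define

$$u_j=\sum_{i\le j}c_iG_{\xi_i},\qquad\mu_j=Lu_j$$

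recursively, starting from $\mu_0=0$. Each $\mu_j$ is a finite positive combination of Gaussian densities. We can therefore choose first $c_j>0$, and then $\xi_j$, so that

$$c_j\Big(1+\int\mu_{j-1}e^{\Lambda|z|}dz\Big)\le2^{-j},\qquad c_j^2\int WG_{\xi_j}^2\ge j. \tag{18}$$

By (14), $u_j$ converges locally uniformly, with two derivatives, to a function $u_\infty\le e^{\Lambda|z|}$, and $\mu_\infty=Lu_\infty>0$. The limit is analytic, since it is an everywhere finite convolution of $K_T$ with a positive measure.

Choose a smooth, compactly supported $\chi\ge0$, not identically zero, with $|L\chi|\le\mu_\infty$. Let

$$u=u_\infty+\chi,\qquad\delta_0=\mathbf Q^{-1}s+2\nabla\log u(s).$$

Then $Lu\ge0$ and $|\nabla u|+|\nabla^2u|\le Cu$. Stein's identity gives $\epsilon(\delta_0,x)=\tau+4E_x\{\Delta u/u\}\le\tau+\kappa^2$, so $\delta_0\in\mathcal D_\kappa$. This estimator differs from an analytic one by a nonzero field with compact support. It is therefore not analytic, and is inadmissible by (7).

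Suppose that some estimator satisfies (4) with $\gamma>0$. Fix $j$ and $S>T$, and let

$$v=\sum_{i\le j}\frac{c_i}{G(\xi_i)}\int_T^SK_t(\cdot-\xi_i)\,dt.$$

Then $0<v\le u$ and $Lv\le\mu_j$, and $v\uparrow u_j$ as $S\to\infty$.

For $t,t'\ge T$, a product of translates of $K_t$ and $K_{t'}$ is a multiple of a Gaussian density with covariance $\frac{2tt'}{t+t'}\mathbf I\succeq T\mathbf I\succ\mathbf Q$. Hence $v^2=\int\phi(\cdot-\mathbf Qx)\,\pi(dx)$ for a finite measure $\pi$. The estimator $\delta_\pi=\mathbf Q^{-1}s+2\nabla\log v$ minimizes the $\pi$-integrated MSE, and that of $\delta_0$ exceeds the minimum by $\int v^2|\delta_0-\delta_\pi|^2$. Integrating (4), and then integrating by parts using the Gaussian decay of $v$, we obtain

$$\begin{aligned}\frac\gamma4\int\omega\,d\pi&\le\int\Big|\nabla v-\frac vu\nabla u\Big|^2=\int\Big(vLv-\frac{v^2}uLu\Big)\\&\le\int\mu_j(u-v)+\int u|L\chi|.\end{aligned}$$

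The last step uses $Lv\le\mu_j$, $Lu\ge\mu_j-|L\chi|$ and $v\le u$.

We also have $\int Wv^2=\int E_xW(s)\,\pi(dx)\le C\int\omega\,d\pi$. Letting $S\to\infty$ and using (18),

$$\begin{aligned}c\gamma j\le c\gamma\int Wu_j^2&\le\int\mu_j(u-u_j)+\int u|L\chi|\\&\le1+\int\mu_\infty\chi+\int u|L\chi|.\end{aligned}$$

The right-hand side is finite and independent of $j$, a contradiction. Thus $\gamma=0$ for the inadmissible estimator $\delta_0$, and $\omega$ is not decisive. □

### 3.4. Examples

*Example 1.* Let $\delta_0$ be any inadmissible minimax estimator. This includes every non-analytic estimator that dominates LS, such as positive-part shrinkage rules. By Theorem 2 and Proposition 2, the weight $\langle x\rangle^{-a}$ in (3) yields an admissible estimator with

$$\epsilon(\hat\delta,x)\le\epsilon(\delta_0,x)-\frac{\gamma}{(1+|x|)^a}\quad\text{for all }x,\qquad\gamma>0,$$

provided that $a>3$ for $m=3$, $a>4$ for $m=4$, and $a\ge2m-4$ for $m\ge5$. For every other $a$, some inadmissible minimax estimator admits no such improvement. These exponents do not depend on $\mathbf H$ or $\mathbf C_w$.

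*Example 2.* Let $\mathbf H=\mathbf C_w=\mathbf I$, and let $\delta_0$ be coordinatewise soft thresholding at level $\lambda>0$. It is not analytic, and Stein's identity bounds its MSE by $m(1+\lambda^2)$. We may thus take $\kappa=\lambda\sqrt m$. For $m\ge4$, problem (3) gives an admissible estimator that improves on $\delta_0$ by at least $\gamma\langle x\rangle^{1-m}e^{-\lambda\sqrt m|x|}$, with $\gamma>0$.

## 4. DOMINATION IN GENERAL MODELS

We finally let $y$ have a density $p(y;x)$ with respect to a $\sigma$-finite measure $dy$. In this generality we give a sufficient condition on the weight, and show that it can always be met.

**Theorem 3.** *Let $\mathcal X\subseteq\mathbb R^m$ be $\sigma$-compact, and let $p(y;\cdot)$ be positive and continuous on $\mathcal X$ for each $y$. Then there are a weight $\omega$ and an almost everywhere positive measurable function $q$ such that*

$$p(y;x)\ge\omega(x)q(y),\qquad x\in\mathcal X.$$

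*On every nonempty $\mathcal U\subseteq\mathcal X$, any such weight is decisive for all estimators with finite MSE.*

*Proof.* Write $\mathcal X=\bigcup_j\mathcal X_j$ with $\mathcal X_j$ compact and nonempty, and fix $x_*\in\mathcal X$. The functions $q_j(y)=\min_{x\in\mathcal X_j}p(y;x)$ are positive and measurable. Choose $c_j>0$ with $P_{x_*}(q_j<c_j)\le2^{-j}$. By the Borel–Cantelli lemma, $q=\inf_jq_j/c_j$ is positive almost everywhere. We set $\omega(x)=c_j$ for the first $j$ with $x\in\mathcal X_j$.

For any such pair $\omega,q$ and any $g\ne0$, we have $E_x|g|^2\ge\omega(x)\int\min(1,|g|^2)\,q\,dy$, and the integral is positive. Thus (8) holds with $\delta'=\delta$, and Lemma 1 applies. □

Suppose that $\delta_0$ is efficient, so that its MSE is the trace of the Cramér–Rao bound. If any estimator dominates this bound, whatever its bias, then the solution of (3) lies strictly below the bound on $\mathcal U$ and is admissible among all estimators. The corresponding constructions in [1], [3] are restricted to linear or affine bias.

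*Example 3.* For $N$ independent exponential measurements with mean $x>0$ and sum $t$, the density is $x^{-N}e^{-t/x}$. Since $t/x\le t^2/4+1/x^2$, the weight $\omega(x)=x^{-N}e^{-1/x^2}$ is decisive.

Positivity cannot simply be dropped from Theorem 3. For a Bernoulli measurement with mean $x\in[0,1]$, the estimator $2y$ is dominated by $y$. Its MSE vanishes at $x=0$, so it cannot be strictly dominated.

## 5. CONCLUSION

We showed that the saddle-point approach to admissibility and domination extends from linear estimators to all estimators, once the MSE difference is suitably weighted. In the linear Gaussian model we characterized the decisive weights, both on arbitrary parameter sets and under a bound on the MSE. These characterizations also give the largest margin, up to a constant, by which every inadmissible estimator in each class can be improved.

The constant $\gamma$ depends on the estimator being improved. It is the limit of the finite programs (12), for which we have not established a rate of convergence. Exact conditions on the weight for non-Gaussian noise also remain open.

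## 6. REFERENCES

[1] Y. C. Eldar, "Dominating and admissible MSE-bounds using saddle-point methods," in *Proc. IEEE ICASSP*, 2006.

[2] Y. C. Eldar, "Comparing between estimation approaches: Admissible and dominating linear estimators," *IEEE Trans. Signal Processing*, vol. 54, 2006.

[3] Y. C. Eldar, "MSE bounds with affine bias dominating the Cramér–Rao bound," *IEEE Trans. Signal Processing*, vol. 56, no. 8, 2008.

[4] Z. Ben-Haim and Y. C. Eldar, "Blind minimax estimation," *IEEE Trans. Inform. Theory*, vol. 53, 2007.

[5] C. Stein, "A necessary and sufficient condition for admissibility," *Ann. Math. Statist.*, vol. 26, pp. 518–522, 1955.

[6] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, pp. 855–903, 1971.

[7] O. Roshka, "Beyond Brown's radial tests: Admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides," arXiv:2610.34309, 2026.

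[8] P. J. Kempthorne, "Dominating inadmissible procedures using compromise decision theory," in *Statistical Decision Theory and Related Topics IV*, New York: Springer, 1988.

[9] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed., New York: Springer, 1998.

[10] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, pp. 1135–1151, 1981.

[11] T. Lyons, "A simple criterion for transience of a reversible Markov chain," *Ann. Probab.*, vol. 11, pp. 393–402, 1983.

[12] E. I. George, "Minimax multiple shrinkage estimation," *Ann. Statist.*, vol. 14, pp. 188–205, 1986.

[13] P. Bhagwat, W. E. Strawderman, and E. I. George, "Proper Bayes minimax multiple shrinkage estimation," arXiv:2607.23717, 2026.
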